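# An Average-Case Dichotomy for Uniform Reliability of Acyclic and Linear Self-Join-Free Queries under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *uniform reliability* of a Boolean Conjunctive Query (CQ) on a database is the number of subsets of the database that satisfy the query. For CQs without self-joins, it is computable in polynomial time if the query is hierarchical, and Amarilli and Kimelfeld showed that it is #P-hard otherwise. We ask whether hardness survives when the database itself is drawn at random.

We show that it does for every non-hierarchical self-join-free CQ that is acyclic or linear. Linear queries include all queries over relations of arity at most two. Assuming the randomized Exponential Time Hypothesis, no polynomial-time algorithm computes the uniform reliability of such a query on all but an $O(n^{-\varepsilon})$ fraction of the databases over an $n$-element domain, for any fixed $\varepsilon>0$. The same holds if the database is obtained by adding a constant rate of noise to *any* efficiently constructible database, and if each relation has an arbitrary fixed rational probability in $(0,1)$. When the algorithm must handle a separate domain size for each variable, the dichotomy covers all CQs without self-joins.

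## 1. Introduction

In a *tuple-independent probabilistic database*, each fact is kept independently with a given probability, and evaluating a Boolean query means computing the probability that it holds [20]. Dalvi and Suciu [10] classified this task for Conjunctive Queries (CQs) without self-joins: *hierarchical* queries take polynomial time, and the others are #P-hard. Their reduction chooses both the facts and their probabilities. Amarilli and Kimelfeld [2] showed that the second freedom is unnecessary. Hardness persists when all probabilities are $\frac12$, a problem that they call *uniform reliability*.

This leaves the first freedom, the choice of the facts. The hard instances of [2] are assembled from many copies of small gadgets, and they tell us little about a typical instance. The choice of instance does matter. As recalled in [2], the basic hard query

$$Q_1 \;\text{:-}\; \mathsf R(x),\ \mathsf S(x,y),\ \mathsf T(y)$$

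is easy on the complete instance over a domain. The same is true of every $\gamma$-acyclic CQ without self-joins [3]. One could therefore hope for an exact algorithm that works on most instances, or at least on most instances near a well-behaved one.

In this paper, we rule out such algorithms for two broad classes of self-join-free CQs: the *acyclic* queries, of any arity, and the *linear* queries, which include all queries over unary and binary relations. We assume the randomized Exponential Time Hypothesis (rETH), and we consider algorithms whose error rate vanishes polynomially in the domain size. For these classes, uniform reliability is then tractable on a uniformly random instance exactly when the query is hierarchical (Theorem 3.3).

The result needs very little from the distribution. It should be efficiently samplable, with independent facts whose probabilities are bounded away from $0$ and $1$. For example, take any efficiently constructible sequence of instances, and flip the presence of each possible fact with probability $0.01$. For the non-hierarchical queries above, the outcome is hard however easy the original instances were.

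The difficulty is that a reduction can alter only a few facts of a random instance without being noticed. These facts join with a dense remainder, whose contribution we can neither control nor compute. We address this with *local tests*. A local test is a linear combination of the answers on slightly altered instances. It is zero if a given graph is not 3-colorable and positive otherwise, *whatever the remainder is*. For graphs with $N$ vertices, we construct tests with only $2^{\eta N}$ terms, for arbitrarily small $\eta>0$. The construction uses interpolation for acyclic queries. For linear cyclic queries, it uses the hardness of choosing an edge from each of several lists without creating a triangle.

**Related work.** Dalvi and Suciu extended their dichotomy to unions of CQs [11]. Kenig and Suciu [15] proved that the probabilities $0,\frac12,1$ suffice there, and established hardness of uniform reliability for a subclass. Amarilli [1] proved it for unbounded homomorphism-closed queries on graphs. All these results concern the worst case.

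Classical average-case results for counting interpolate through random numerical inputs. Examples are the permanent over a large field [7] and the Sherrington–Kirkpatrick partition function with Gaussian couplings [13]. Uniform reliability has no numerical inputs. The closest result that we know for unweighted structures is due to Boix-Adserà, Brennan and Bresler [6]. Under rETH, they show that counting $k$-cliques in dense Erdős–Rényi hypergraphs takes time $n^{\Omega(k)}$, also for algorithms with a vanishing error rate. Their proof uses the constant degree of the clique count as a polynomial in the edges, whereas reliability has unbounded degree. Our noise model comes from smoothed analysis [18], but our lower bound holds around every efficiently constructible starting point, and not only around a worst one.

We borrow several tools. Interpolation over the number of copies of a gadget is central to [2]. Storing many vertices in one variable, and guessing how often each value is used, are ideas from the lower bounds of Cygan et al. [9]; see also [16]. Embedding constraints by routing follows Marx [17], and Curticapean et al. [8] use Beneš networks for this purpose.

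**Organization.** Section 2 fixes notation and Section 3 states the results. Section 4 reduces them to the existence of local tests. Section 5 puts 3-coloring in a convenient form, and Sections 6 and 7 build the tests. Section 8 lists what remains open.

## 2. Preliminaries

**Databases and conjunctive queries.** An *instance* is a finite set of facts. A *CQ* is an existentially quantified conjunction of atoms, which may contain constants. A *match* is an assignment of the variables that maps every atom to a fact. All our CQs are *self-join-free*: no relation symbol occurs twice. We write $[n]=\{1,\dots,n\}$.

A CQ is *non-hierarchical* if it has variables $x,y$ and three atoms containing, respectively, $x$ but not $y$, both variables, and $y$ but not $x$. It is *acyclic* if it has a *join tree*, that is, a tree on its atoms in which the atoms containing any given variable form a subtree. It is *linear* if any two atoms with different sets of variables share at most one variable.

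**Uniform reliability.** Let $\varphi$ map each relation symbol of $Q$ to a rational in $(0,1)$. The *weighted uniform reliability* problem $\mathsf{WUR}(Q,\varphi)$ takes an instance, keeps each fact independently with the probability of its relation, and asks for the exact probability of $Q$. The case $\varphi\equiv\frac12$ is uniform reliability, up to a factor $2^{|I|}$ on an instance $I$. Both $Q$ and $\varphi$ are fixed.

**Theorem 2.1** ([10], [2]). *For a self-join-free CQ $Q$, the problem $\mathsf{WUR}(Q,\varphi)$ is in polynomial time if $Q$ is hierarchical, and is #P-hard otherwise.*

**The complexity assumption.** The hypothesis *rETH* states that, for some $c>0$, no bounded-error randomized algorithm solves 3-SAT on $N$ variables in time $O(2^{cN})$. The sparsification lemma [14] and standard linear-size reductions give the following (see [9]).

**Theorem 2.2.** *Under rETH, there is $c>0$ such that no bounded-error randomized algorithm decides 3-colorability of $N$-vertex graphs of maximum degree at most four in time $O(2^{cN})$.*

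Throughout, $\Gamma$ denotes such a graph, and its number $N$ of vertices is assumed to be large.

## 3. Problem Statement and Main Result

There are two levels of randomness in our problem. First, an instance is drawn and handed to the algorithm. The algorithm must then compute a probability over the subinstances of that instance. The *possible facts* over $[n]$ are those obtained from an atom of $Q$ by assigning values in $[n]$ to its variables.

**Definition 3.1.** A *noisy source* for $Q$ is a sequence $(\mathcal D_n)$ of distributions on instances, samplable in time polynomial in $n$, with the following property. Under $\mathcal D_n$, facts occur independently, and every possible fact over $[n]$ has a probability in $[\delta,1-\delta]$, where $\delta>0$ does not depend on $n$.

The uniform distribution on all instances over $[n]$ is a noisy source, provided that $[n]$ includes the constants of $Q$. So is the result of flipping each possible fact with a fixed probability, starting from any polynomial-time constructible sequence of instances.

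**Definition 3.2.** The problem $\mathsf{WUR}(Q,\varphi)$ is *tractable on* $(\mathcal D_n)$ if, for some $\varepsilon>0$, a randomized algorithm running in time polynomial in $n$ returns the correct answer with probability $1-O(n^{-\varepsilon})$. The probability is over its coins and an input drawn from $\mathcal D_n$.

The algorithm may err without warning. By Markov's inequality, an algorithm with polynomial expected time, or with average polynomial time in Levin's sense [5], yields one of this kind. Our main result is the following.

**Theorem 3.3.** *Assume rETH. Let $Q$ be a self-join-free CQ that is acyclic or linear, let $\varphi$ take rational values in $(0,1)$, and let $(\mathcal D_n)$ be any noisy source for $Q$. Then $\mathsf{WUR}(Q,\varphi)$ is tractable on $(\mathcal D_n)$ if and only if $Q$ is hierarchical.*

Here all variables range over one domain. One may instead give each variable $z$ its own domain $[n_z]$, include every resulting fact with probability $\frac12$, and ask for one algorithm that handles all choices of the sizes. Then no restriction on the shape of the query is needed.

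**Corollary 3.4.** *Assume rETH, and let $Q$ be any self-join-free CQ. An algorithm for $\mathsf{WUR}(Q,\varphi)$ that meets the bounds of Definition 3.2 for all sizes $(n_z)$, with $n=\max_z n_z$, exists if and only if $Q$ is hierarchical.*

*Proof.* The upper bound is Theorem 2.1. Suppose that $x,y$ witness that $Q$ is non-hierarchical. Take $n_x=n_y=n$ and $n_z=1$ for all other variables. These variables now act as constants, so Theorem 3.3 applies to the resulting non-hierarchical linear query. ∎

**Comment 3.5.** Our lower bounds are superpolynomial, and they do not assert #P-hardness. They also do not exclude algorithms that err on a constant fraction of the instances.

We derive Theorem 3.3 from a more general criterion, which needs some terminology.

**Normal form.** Facts that do not fit their atom are irrelevant. We can thus view an atom as a set $e$ of variables, and a fact of $e$ as an assignment of constants to $e$. We also merge all atoms with the same variables. A fact of the merged atom stands for the conjunction of the corresponding original facts. It is discarded with a fixed probability $q_e\in(0,1)$, namely one minus the product of their $\varphi$-values. From now on, distinct atoms are distinct sets.

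**Simplification.** Suppose that a variable $u$ occurs in only one atom $e$. A *simplification step* replaces $e$ by $e\setminus\{u\}$, keeping $q_e$. If $e\setminus\{u\}$ is already an atom, the step just deletes $e$.

**Definition 3.6.** Let $e$ be a nonempty atom. Join two of the other atoms when they share a variable outside $e$, and call the connected components *pieces*. The *boundary* of a piece is the set of variables of $e$ that occur in it. The atom $e$ is *exposed* if the boundaries cover $e$ and none of them equals $e$.

**Definition 3.7.** Call two variables adjacent if they occur in a common atom. A *triangle pattern* consists of three disjoint, nonempty, connected sets $X,Y,Z$ of variables such that no atom meets all three, and each pair of them is met by exactly one atom.

**Theorem 3.8.** *Assume rETH. Suppose that zero or more simplification steps turn the self-join-free CQ $Q$ into a query with an exposed atom or a triangle pattern. Then $\mathsf{WUR}(Q,\varphi)$ is not tractable on any noisy source.*

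We prove Theorem 3.8 in Sections 4–7. Let us first see why it suffices.

*Proof of Theorem 3.3.* The hierarchical case is Theorem 2.1, so let $x,y$ witness that $Q$ is non-hierarchical.

Suppose that $Q$ is acyclic, and simplify it as long as possible. The steps are instances of Graham's reduction, so they preserve acyclicity [12]. They never remove $x$ or $y$, and they preserve the three ways in which atoms meet $\{x,y\}$. In the final query, every variable occurs in at least two atoms. Take an inclusion-maximal atom $e$; its boundaries therefore cover it. Root a join tree at $e$. Each piece lies in the subtree of a single child $e'$, so its boundary is contained in $e\cap e'\subsetneq e$. Hence $e$ is exposed.

Suppose now that $Q$ is linear and not acyclic. The incidence graph of its variables and atoms then has a cycle [12]. Take a shortest one, $v_1,e_1,\dots,v_t,e_t$. Linearity gives $t\ge3$. No $e_i$ contains a third $v_j$, and no other atom contains two of the $v_j$, since either would yield a shorter cycle. Thus $\{v_1\}$, $\{v_2\}$, $\{v_3,\dots,v_t\}$ is a triangle pattern. ∎

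## 4. Reducing to the Construction of Local Tests

A *background* $b$ assigns a probability in $[0,1)$ to every fact, with finitely many nonzero values. Let $W_b$ be the random instance that contains each fact independently with this probability. For a finite set $H$ of facts, let $W_H$ be obtained from $H$ by discarding each fact of each atom $e$ with probability $q_e$, independently of everything else. Define

$$F_b(H)=\Pr[\,W_b\cup W_H\not\models Q\,].$$

A *local test* is a formal sum $\Theta=\sum_i\lambda_i[H_i]$ with rational coefficients. Its *support* is $\bigcup_iH_i$, and its *value* on $b$ is $\Theta(b)=\sum_i\lambda_iF_b(H_i)$.

**Definition 4.1.** The query $Q$, with its parameters $q_e$, is *testable* if the following holds for every $\eta>0$. Given $\Gamma$, one can compute in time $O(2^{\eta N})$ a local test $\Theta$, with support of size $O(N^{1+\eta})$, such that for every background $b$:

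- $\Theta(b)>0$ if $\Gamma$ is 3-colorable;
- $\Theta(b)=0$ otherwise.

As $\eta$ is arbitrary, it suffices to achieve these bounds with $O(\eta)$ in place of $\eta$.

**Hiding a test.** Let $\alpha$ be the largest number of variables in an atom. We first check that a small support can be placed in a random instance without greatly increasing the error of an algorithm. In the next lemma, facts are those of the original relations, before merging.

**Lemma 4.2.** *Let $(\mathcal D_n)$ be a noisy source, let $K$ be a set of $t=O((\log n)^{1+1/\alpha})$ facts of the atoms of $Q$, and let $H\subseteq K$. Draw $I$ from $\mathcal D_n$. Independently, draw a uniform injection $\pi$ into $[n]$ from the constants that $K$ assigns to variables. If an algorithm errs with probability $\beta$ on $\mathcal D_n$, then it errs with probability $O(\sqrt\beta)$ on $(I\setminus\pi K)\cup\pi H$.*

*Proof.* For fixed $\pi$, let $L_\pi$ be the density of the modified instance with respect to $\mathcal D_n$. It is a product, over the facts of $\pi K$, of independent factors that have mean $1$ and values in $[0,1/\delta]$. Therefore
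$$\mathbb E_I[L_\pi L_{\pi'}]\le\delta^{-|\pi K\cap\pi'K|}.$$

Let $\kappa$ be the number of atoms, and let $\pi,\pi'$ be independent. If their images are disjoint, then $|\pi K\cap\pi'K|\le\kappa$, as only atoms without variables contribute. The images share $j\ge1$ elements with probability at most $((\alpha t)^2/n)^j$, and in this case
$$|\pi K\cap\pi'K|\le\min(t,\kappa j^\alpha)\le\kappa j\,t^{1-1/\alpha}.$$
Since $t^{1-1/\alpha}=o(\log n)$, the density $L=\mathbb E_\pi L_\pi$ satisfies
$$\mathbb E_I[L^2]\le\delta^{-\kappa}+\sum_{j\ge1}\bigl(n^{-1+o(1)}\bigr)^j=O(1).$$
If $\mathrm{err}(I)\in[0,1]$ is the error probability on input $I$, Cauchy–Schwarz gives $\mathbb E[L\cdot\mathrm{err}]=O(\sqrt\beta)$. ∎

**Proposition 4.3.** *Under rETH, if $Q$ is testable, then $\mathsf{WUR}(Q,\varphi)$ is not tractable on any noisy source.*

*Proof.* Suppose that a polynomial-time algorithm has error $O(n^{-\varepsilon})$. Fix $\eta\le1/\alpha$. Given $\Gamma$, compute a test $\sum_i\lambda_i[H_i]$ with support $K$, and expand each merged fact into its original facts. Set $n=2^{\lceil3\eta N/\varepsilon\rceil}$. Draw one instance $I$ and one injection $\pi$ as in Lemma 4.2, and run the algorithm on each of the instances $(I\setminus\pi K)\cup\pi H_i$.

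The probability that some answer is wrong is $O(2^{\eta N}n^{-\varepsilon/2})=o(1)$. Up to renaming constants, the correct answers are the numbers $1-F_b(H_i)$ for a single background $b$, which describes $I\setminus\pi K$. We can thus evaluate $\Theta(b)$ and decide whether $\Gamma$ is 3-colorable. The total time is $2^{O(\eta N)}$, where the constant in the exponent does not depend on $\eta$. For small $\eta$, this contradicts Theorem 2.2. ∎

**Requiring facts to be kept.** Both of our constructions use the following identity. Let $U_1,\dots,U_p\subseteq H$ be sets of facts, called *lists*. For $J\subseteq[p]$, write $U_J=\bigcup_{j\in J}U_j$, and let $q(U_J)$ be the probability that $W_H$ avoids $U_J$. By inclusion–exclusion,

$$\Pr\bigl[W_b\cup W_H\not\models Q\text{ and }W_H\text{ meets every list}\bigr]=\sum_{J\subseteq[p]}(-1)^{|J|}\,q(U_J)\,F_b(H\setminus U_J).\tag{4.1}$$

In particular, a singleton list *pins* a fact, meaning that it forces the fact to be kept. Each list doubles the number of terms.

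**Undoing a simplification.** A variable that occurs in only one atom gives a cheaper way to pin facts.

**Lemma 4.4.** *If $Q'$ is obtained from $Q$ by a simplification step and $Q'$ is testable, then so is $Q$.*

*Proof.* Let the step remove $u$ from $e$, and put $f=e\setminus\{u\}$. Fix a background $b$ for $Q$. For an assignment $t$ of $f$, let $\beta_t=\prod_c(1-b(t,c))>0$ be the probability that $W_b$ has no fact of $e$ extending $t$.

If $f$ is not an atom of $Q$, take a test for $Q'$ and extend each of its facts of $f$ by one fixed value of $u$. The value of the new test on $b$ equals the value of the old one on the background with $b'(t)=1-\beta_t$, and $b'=b$ on the other atoms.

Otherwise, let $K_f$ be the set of facts of $f$ in the support of a test $\Theta'$ for $Q'$. We have $|K_f|=O(N^{1+\eta})$. Put $g=\lceil N^{2\eta}\rceil$, and split $K_f$ into $\lceil|K_f|/g\rceil$ groups of size at most $g$. For each group $G$, choose $j_G\in\{0,\dots,g\}$. To a term $H$ of $\Theta'$, add the facts $(t,1),\dots,(t,j_G)$ of $e$, for every $G$ and every $t\in G$.

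The probability that $t\in G$ has no extension in $e$ becomes $\beta_ty_G$, where $y_G=q_e^{j_G}$. These events are independent. Hence the probability that $Q$ fails is a polynomial of degree at most $g$ in each $y_G$. Lagrange interpolation expresses its value at the point where all $y_G=0$ as a linear combination over the choices $(j_G)$. The coefficients do not depend on $b$.

At this point, every $t\in K_f$ surely has an extension. The value is therefore $F_{b'}(H)$ for the query $Q'$, where $b'$ multiplies the probability of each fact $t\notin K_f$ of $f$ by $1-\beta_t$ and otherwise agrees with $b$. Substituting in every term gives a test for $Q$ with value $\Theta'(b')$. Its support has size $O(N^{1+3\eta})$, and the number of terms has grown by a factor $(g+1)^{\lceil|K_f|/g\rceil}=2^{o(N)}$. ∎

To prove Theorem 3.8, it remains to show that a query with an exposed atom or a triangle pattern is testable.

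## 5. Arranging the Input on a Grid

We cannot afford one list per vertex of $\Gamma$. We will therefore store $r$ vertices in each *cell* of a grid, for a large constant $r$, and route the edges between the cells. We recall the routing argument of Beneš [4].

**Lemma 5.1.** *Consider a multiset of source–target pairs in $\Omega_1\times\dots\times\Omega_D$, in which each cell is a source at most $\Delta$ times and a target at most $\Delta$ times. In polynomial time, one can connect the pairs by walks of $2D-1$ steps so that each cell hosts at most $\Delta$ walks at any time. The successive steps change at most the coordinates $D,D-1,\dots,1,\dots,D-1,D$, respectively.*

*Proof.* By Kőnig's edge-coloring theorem, the pairs split into $\Delta$ partial permutations. It suffices to route one permutation with one walk per cell at any time. This is trivial for $D=1$. For $D>1$, forgetting the last coordinate gives an $|\Omega_D|$-regular bipartite multigraph. Split it into perfect matchings indexed by $\Omega_D$. Each walk first sets its last coordinate to the index of its matching. It is then routed recursively within that layer, and finally moves to its target. ∎

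A *cell problem* has $k$ cells, an alphabet $\Sigma$, a set of allowed values in $\Sigma$ for each cell, and binary constraints between cells. A *solution* gives each cell an allowed value and satisfies all constraints. We need two versions. The first has few constraints. In the second, all rows have the same constraints, and so do all columns.

**Lemma 5.2.** *Fix $r\ge1$. From $\Gamma$, one can compute in polynomial time a cell problem of either of the following forms, which has a solution if and only if $\Gamma$ is 3-colorable.*

*(a) For any fixed $D$: the cells are $[m]^D$ with $N/r\le k\le2N/r$, and $|\Sigma|=O(1)$. There are at most $4DN$ constraints, on distinct pairs of cells, and the cells of each pair differ in exactly one coordinate.*

*(b) For any fixed $\xi\in(0,1)$: the cells are $M\times M$ with $N/r\le k\le4N/r$, and $|\Sigma|\le|M|^\xi$. The constraints on the values $a_{ij}$ are*
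$$(a_{ij},a_{i'j})\in R_{ii'}\qquad\text{and}\qquad(a_{ij},a_{ij'})\in R'_{jj'}\qquad(i,i',j,j'\in M).$$
*All but $O(|M|)$ of these relations equal $\Sigma^2$, and every $R_{ii}$ and $R'_{jj}$ is contained in the equality relation.*

*Proof.* Both cases use the following construction. Place at most $r$ vertices of $\Gamma$ in each cell, and orient the edges. For each edge $uv$, take a walk from the cell of $u$ to the cell of $v$, using Lemma 5.1 with $\Delta=4r$.

A value of a cell lists a color for every step that leaves it and for every step that enters it. The value is allowed if some coloring of the vertices of the cell satisfies these conditions:

- a walk that starts in the cell carries the color of its first vertex;
- a walk that ends in the cell carries a color different from that of its last vertex;
- a walk that passes through the cell, or stays in it, keeps its color.

The constraints say that the two ends of each step agree on its color. A solution exists exactly when $\Gamma$ is 3-colorable.

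For (a), take $m=\lceil(N/r)^{1/D}\rceil$. There are at most $2N$ walks, each with fewer than $2D$ steps, and each cell sees a bounded number of steps. Merge the constraints that concern the same pair.

For (b), let $m$ be a large constant and take $M=\mathbb Z_m^h\times\mathbb Z_{m'}$ with $1\le m'\le m$. Consecutive numbers of the form $m^hm'$ differ by a factor of at most two, so we can achieve the bounds on $k$. Let $\Pi$ consist of the following permutations of $M$: rotating the word in $\mathbb Z_m^h$ by one place in either direction, adding a constant to its first letter, and adding a constant to the component in $\mathbb Z_{m'}$. Thus $|\Pi|\le2m+2$.

We insert rotations into the walks, as in a shuffle-exchange network [19], so that a letter is at the front of its word whenever it has to change. At the end, we undo the rotations. Lemma 5.1 visits the letters in order, so each walk has $O(h)$ steps, with an absolute constant. All walks rotate simultaneously, so each cell still hosts at most $4r$ walks at any time.

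Each step now uses a *port*, consisting of a permutation in $\Pi$ and the component of $M\times M$ to which it is applied. Write a value as one outgoing and one incoming string of colors per port, with the steps listed in a fixed global order. The total length is at most $L=Crh$, for an absolute constant $C$. Let $\Sigma$ be the set of all such tuples of strings. Then
$$|\Sigma|\le3^L(L+1)^{4|\Pi|}.$$
If $m^{\xi/2}\ge3^{Cr}$, this is at most $m^{\xi h}\le|M|^\xi$ for large $h$.

The constraint of a port says that its outgoing string at a cell equals its incoming string at the image of that cell. This does not depend on the unchanged component. Define $R_{ii'}$ by the ports that send the first component from $i$ to $i'$, adding equality when $i=i'$. Define $R'_{jj'}$ in the same way. ∎

## 6. Building a Test from an Exposed Atom

This section proves the following.

**Proposition 6.1.** *Every query with an exposed atom is testable.*

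**Points and faces.** Let $e$ be exposed, and write $q=q_e$. Choose an inclusion-minimal subset of $e$ that is contained in no boundary. Call its variables *positions*, and number them $1,\dots,\ell$. Since the boundaries cover $e$, we have $\ell\ge2$. Give all other variables of $e$ one fixed constant.

A *point* is an assignment to the positions, and thus a fact of $e$. Its *$v$-face* is obtained by forgetting position $v$. A *$v$-piece* is a piece whose boundary contains all positions except $v$. By minimality, there is a $v$-piece for every $v$. The remaining pieces contain at most $\ell-2$ positions, and we call them *small*. For $Q_1$, the points are the $\mathsf S$-facts, and the faces are the $\mathsf R$-facts and $\mathsf T$-facts.

Let $W$ be a set of facts of the atoms other than $e$, and let $A(W)$ be the set of facts of $e$ that would complete a match with $W$. A piece *accepts* an assignment of its positions if this assignment, with the fixed constant, extends to a match of the piece in $W$. A $v$-face is *live* if all $v$-pieces accept it. Different pieces share only variables of $e$. Hence a point is in $A(W)$ if and only if all its faces are live and all small pieces accept its projections.

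For a piece $C$ and an assignment $t$ of its positions, the *canonical facts* of $(C,t)$ are obtained by giving all variables of $C$ outside $e$ one fresh constant $c_t$. If the facts of $C$ in $W$ are the canonical facts of a set $T$ of assignments, then $C$ accepts exactly $T$. This is immediate if $C$ is a single atom contained in $e$. Otherwise, connectivity forces a match to use the same $c_t$ in all atoms of $C$, and $c_t$ determines the boundary.

**Defining the factors.** We work with functions of the form
$$f(A)=\sum_T\lambda_T\,q^{|A\cap T|},\tag{6.1}$$
where the $T$ are sets of points. A product of such functions has the same form, provided that they use disjoint sets of points. We need two kinds of factors.

The first is $\mathrm{hit}(U)=1-q^{|A\cap U|}$. It is nonnegative, and it is positive exactly when $A$ meets $U$.

For the second, let $U_1,\dots,U_s$ be disjoint and let $0\le c\le s$. Let $\sum_{j=0}^s\lambda_jy^j$ be the polynomial that equals $1$ at $q^c$ and vanishes at the other numbers among $q^0,\dots,q^s$. Put
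$$\mathrm{count}_c(U_1,\dots,U_s)=\sum_{j=0}^s\lambda_j\,q^{|A\cap(U_1\cup\dots\cup U_j)|}.$$
Suppose that all the numbers $|A\cap U_j|$ have a common value $c'\le s$. Then this factor is $1$ if $c'=c$, and $0$ otherwise. It has only $s+1$ terms, which is where our savings come from.

**Defining the registers.** Fix constants $s$ and $r$, to be chosen at the end. Apply Lemma 5.2(a) with $D=2(\ell-1)$, and let $d=|\Sigma|$. Write a cell as $i=(i_2,\dots,i_\ell)$, where each *address* $i_w$ is in $[m]^2$. Thus $k=m^{2(\ell-1)}$.

A *register* of a cell $i$ is a set of faces, one for each allowed value $a$ of the cell. There are two types.

- For every nonempty $J\subseteq\{2,\dots,\ell\}$, the register $C(i,J)$ consists of $1$-faces. In its face for $a$, position $w$ holds $(i_w,a)$ if $w\in J$, and $(i_w,*)$ otherwise.
- For every $v\ge2$, $J\subseteq\{2,\dots,\ell\}\setminus\{v\}$ and $j\in[s]$, the register $S(i,v,J,j)$ consists of $v$-faces. In its face for $a$, position $1$ holds $(i_v,a,v,j)$, and the positions $w\notin\{1,v\}$ are filled as above.

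Distinct registers are disjoint, and their number $\rho$ is at most $\ell2^\ell sk$. If a register has exactly one live face, we say that it *holds* the corresponding value. A $1$-face and a $v$-face that agree on their common positions *combine* into a point.

**Defining the function.** Let $f$ be the product of three families of factors.

1. *One value per register.* Choose a constant $g$ with $gd+1\le2^g$, and take new constants $p_0,\dots,p_{gd}$. The *$j$th probe* of a register face is the point obtained by putting $p_j$ in its missing position. For each register, include $\mathrm{hit}(U)$, where $U$ consists of the $0$th probes of its faces. Next, split the registers into $\lceil\rho/g\rceil$ groups of size at most $g$. For a group of $c$ registers, include $\mathrm{count}_c(U_1,\dots,U_{gd})$, where $U_j$ consists of the $j$th probes of all their faces.

2. *One value per cell.* For every $S(i,v,J,j)$ and every nonempty $J'\in\{J,J\cup\{v\}\}$, include $\mathrm{hit}(U)$. Here $U$ contains, for each allowed $a$, the point that combines the faces for $a$ of $S(i,v,J,j)$ and $C(i,J')$.

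3. *Constraints.* Split the constraints into at most $\lceil4DN/s\rceil$ groups of size at most $s$. For each group, include $\mathrm{count}_0(U_1,\dots,U_s)$, defined as follows. Consider a constraint of the group, between cells $i$ and $i'$ that differ in address $v$. For every pair $(a,a')$ of allowed values that violates it, put into $U_j$ the point that combines the face for $a$ of $C(i,\{v\})$ with the face for $a'$ of $S(i',v,\emptyset,j)$.

Different factors use disjoint sets of points. Indeed, a probe determines its index and its face. Any other point determines $v$ from position $1$, and then determines its two registers. So $f$ has the form (6.1).

**Pinning the other faces.** Call a face of a point used by $f$ *auxiliary* if it is a face of a probe that contains some $p_j$, or a $w$-face of a point from families 2 and 3 with $w\notin\{1,v\}$. Every other face of these points is a register face.

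No auxiliary face belongs to a register. In the first case it contains $p_j$. In the second case its position $1$ carries the tag $v$, whereas a register $w$-face carries the tag $w$.

Let $K_0$ consist of the canonical facts of all auxiliary faces, together with the canonical facts of all projections of our points to small pieces. Let $K\supseteq K_0$ also contain the canonical facts of all register faces.

Each position holds one of $O(m^2)$ constants. So there are $O(m^{2(\ell-2)})$ projections to small pieces, and the same bound holds for the auxiliary faces of probes. Any other auxiliary face has $\ell-2$ addresses outside position $1$. Its address in position $1$ differs from that in position $v$ in at most one coordinate, which leaves at most $2m$ choices. Therefore
$$|K_0|=O(k/m)=o(N).$$

**Claim 6.2.** *If $W\supseteq K_0$, then $f(A(W))\ge0$. The inequality is strict if and only if every register holds a value, the registers of each cell agree, and these values form a solution.*

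*Proof.* Since $W\supseteq K_0$, a point used by $f$ is in $A(W)$ exactly when its register faces are live.

In a count factor of family 1, every $|A(W)\cap U_j|$ thus equals the number of live faces in the group, which is at most $gd$. The factors of family 1 are therefore nonnegative. They are all positive exactly when each register has a live face and each group has as many live faces as registers. This means that every register holds a value. If this fails, $f$ vanishes.

Assume that it holds. A factor of family 2 is nonnegative, and it is positive exactly when its two registers hold the same value. These factors connect all registers of a cell: $C(i,J)$ is connected to $C(i,J\cup\{v\})$ through $S(i,v,J,1)$, and every register of the second type is connected to one of the first. Hence $f$ vanishes unless the registers of each cell agree.

Assume that they agree. In a factor of family 3, every $|A(W)\cap U_j|$ then equals the number of violated constraints in the group, which is at most $s$. The factor is $1$ if this number is zero, and $0$ otherwise. ∎

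*Proof of Proposition 6.1.* Fix a background $b$, and let $W$ be the part of $W_b\cup W_K$ on the atoms other than $e$. Given $W$, the query fails exactly when no fact of $A(W)$ is present. Let $T$ be a set of points. Apply (4.1) to $H=K\cup T$, with a singleton list for each fact of $K_0$. We obtain a test with $2^{|K_0|}$ terms and value
$$\mathbb E\Bigl[\mathbf 1[K_0\subseteq W_K]\cdot\omega(W)\cdot q^{|A(W)\cap T|}\Bigr],\qquad\text{where }\ \omega(W)=\prod_{t\in A(W)}(1-b(t))>0.$$
Summing over the terms of $f$ gives a test $\Theta$ with
$$\Theta(b)=\mathbb E\bigl[\mathbf 1[K_0\subseteq W_K]\cdot\omega(W)\cdot f(A(W))\bigr].$$

By Claim 6.2, the integrand is nonnegative, and it is identically zero if there is no solution. Suppose that there is a solution. With positive probability, $W_b$ is empty and $W_K$ consists of $K_0$ and the canonical facts of the register faces selected by the solution. Exactly these register faces are then live, so the integrand is positive. Hence $\Theta(b)>0$.

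The support has size $O(N)$. Family 1 contributes $O(4^\rho)$ terms, and family 2 at most $4^\rho$. So the base-two logarithm of the number of terms is at most
$$4\rho+\frac{4DN}{s}\log_2(s+1)+o(N)\ \le\ \left(\frac{8\ell2^\ell s}{r}+\frac{4D\log_2(s+1)}{s}+o(1)\right)N.$$
Choosing first $s$ and then $r$ makes this smaller than $\eta N/2$. Every term and its coefficient can be computed in polynomial time. ∎

## 7. Building a Test from a Triangle Pattern

The previous construction does not apply to the query $\mathsf R(x,y),\mathsf S(y,z),\mathsf T(z,x)$. By using its own values of $z$, the background can complete an arbitrary set of our $\mathsf R$-facts into matches, so the premise of the count factors fails. We use lists alone. What we need is a problem about lists that cannot be solved in time single-exponential in their number.

**Defining the lists.** Apply Lemma 5.2(b) with $\xi\le1/4$, and let $d=|\Sigma|$. Partition $M$ into *blocks* of sizes between $d$ and $2d$, and write $B(j)$ for the block of $j$.

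A *profile* consists of nonnegative integers $\nu(i,B,a)$ and $\nu'(j,B,a)$, for $i,j\in M$, blocks $B$ and $a\in\Sigma$, such that
$$\sum_a\nu(i,B,a)=\sum_a\nu'(j,B,a)=|B|.$$
It is a guess of how often each value occurs in $\{i\}\times B$ and in $B\times\{j\}$. There are at most $2^{|B|+d}\le4^{|B|}$ ways to write $|B|$ as such a sum, so there are at most $16^k$ profiles.

For each profile, we define lists of edges of a tripartite graph. Its vertices are the following, where $i,j\in M$, $a\in\Sigma$ and $c\in[2d]$:
$$V_X=\{x(i,a,c),\ x'(j,a)\},\qquad V_Y=\{y(j,a,c),\ y'(i,a)\},\qquad V_Z=\{z(j),\ z'(i)\}.$$
A *fixed edge* is a singleton list.

- **(L0)** For each cell $(i,j)$, the list of all edges $x(i,a,c)\,y(j,a,c')$ such that $a$ is allowed in the cell, $c\le\nu(i,B(j),a)$ and $c'\le\nu'(j,B(i),a)$.
- **(L1)** For all $i,B,a$ and $c\le\nu(i,B,a)$, the list $\{x(i,a,c)\,z(j):j\in B\}$.
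- **(L2)** The fixed edges $y(j,a,c)\,z(j')$, for all $a,c$ and all distinct $j,j'$ in a common block.
- **(L3)** For each cell $(i,j)$, the list $\{y'(i,a)\,z(j):a\in\Sigma\}$.
- **(L4)** The fixed edges $x(i,a,c)\,y'(i',a')$, for all $c$ and all $i,i',a,a'$ with $(a,a')\notin R_{ii'}$.

We add the mirror images of the last four families.

- **(L1′)** For all $j,B,a$ and $c\le\nu'(j,B,a)$, the list $\{y(j,a,c)\,z'(i):i\in B\}$.
- **(L2′)** The fixed edges $x(i,a,c)\,z'(i')$, for all $a,c$ and all distinct $i,i'$ in a common block.
- **(L3′)** For each cell $(i,j)$, the list $\{x'(j,a)\,z'(i):a\in\Sigma\}$.
- **(L4′)** The fixed edges $y(j,a,c)\,x'(j',a')$, for all $c$ and all $j,j',a,a'$ with $(a,a')\notin R'_{jj'}$.

Apart from the fixed edges, there are exactly $5k$ lists. There are only $O(|M|d^3)=o(k)$ fixed edges, because each of them serves all rows or all columns at once. There are $o(k)$ vertices. Over all profiles, $O(kd^3)$ distinct edges occur.

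**Lemma 7.1.** *The cell problem has a solution if and only if, for some profile, a triangle-free graph meets every list.*

*Proof.* Suppose that a triangle-free graph meets every list of some profile. For each cell $(i,j)$, choose one of its edges $x(i,a,c)\,y(j,a,c')$ from (L0), and put $a_{ij}=a$ and $c_{ij}=c$. The value $a_{ij}$ is allowed.

Since $c_{ij}\le\nu(i,B(j),a_{ij})$, family (L1) provides an edge $x(i,a_{ij},c_{ij})\,z(j')$ with $j'\in B(j)$. If $j'\ne j$, then (L2) closes a triangle. So $z(j)$ is adjacent to $x(i,a_{ij},c_{ij})$ for every $i$.

By (L3), $z(j)$ is also adjacent to some $y'(i,a)$. As $R_{ii}$ is contained in equality, (L4) would close a triangle unless $a=a_{ij}$. Thus, for all $i$ and $i'$, the vertex $z(j)$ is adjacent to both $x(i,a_{ij},c_{ij})$ and $y'(i',a_{i'j})$. By (L4), we have $(a_{ij},a_{i'j})\in R_{ii'}$. The mirrored lists, applied to the same chosen edges, give $(a_{ij},a_{ij'})\in R'_{jj'}$. Hence $(a_{ij})$ is a solution.

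Conversely, let $(a_{ij})$ be a solution, and take the profile that records its true frequencies. Let $c_{ij}$ be the rank of $j$ among the $j'\in B(j)$ with $a_{ij'}=a_{ij}$. Let $c'_{ij}$ be the rank of $i$ among the $i'\in B(i)$ with $a_{i'j}=a_{ij}$. Abbreviate $x_{ij}=x(i,a_{ij},c_{ij})$ and $y_{ij}=y(j,a_{ij},c'_{ij})$. Take all fixed edges and, for each cell, the edges
$$x_{ij}\,y_{ij},\qquad x_{ij}\,z(j),\qquad y'(i,a_{ij})\,z(j),\qquad y_{ij}\,z'(i),\qquad x'(j,a_{ij})\,z'(i).$$
This graph meets every list.

A triangle would contain a vertex of $V_Z$, and by symmetry we may assume that it is $z(j)$. The neighbors of $z(j)$ in $V_X$ are the vertices $x_{ij}$. Its neighbors in $V_Y$ are of two kinds.

- The vertices $y'(i',a_{i'j})$ are not adjacent to $x_{ij}$, because the constraints hold.
- A vertex $y(j',a,c)$ with $j'\in B(j)\setminus\{j\}$ is adjacent to $x_{ij}$ only if $x_{ij}=x_{ij'}$. The choice of ranks excludes this.

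So the graph is triangle-free. ∎

**Proposition 7.2.** *Every query with a triangle pattern is testable.*

*Proof.* Let $X,Y,Z$ be the pattern. In each of our facts, the variables of $X$ all receive one vertex of $V_X$, and likewise for $Y$ and $Z$. All other variables receive one fixed constant.

The facts of the unique atom that meets $X$ and $Y$ then represent edges between $V_X$ and $V_Y$, and similarly for the other two pairs. An atom that meets just one of the sets gets a fact for each vertex of the corresponding part. An atom that meets none gets a single fact. We pin all facts of the last two kinds, which takes $o(k)$ additional lists.

Since $X$, $Y$ and $Z$ are connected, a match among these facts is constant on each of the three sets. Therefore a set of these facts that includes the pinned ones satisfies $Q$ if and only if its edges contain a triangle.

For a given profile, let $H$ be the union of its lists, and consider the test (4.1). Its value is a probability. If the value is positive, then some subset of $H$ meets every list and violates $Q$, because $Q$ is monotone. Conversely, if such a subset exists, then with positive probability $W_H$ equals it and $W_b$ is empty.

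Let $\Theta$ be the sum of these tests over all profiles. By Lemma 7.1, $\Theta(b)$ is positive if $\Gamma$ is 3-colorable and zero otherwise. The test has at most $16^k\,2^{5k+o(k)}\le2^{40N/r}$ terms, and its support has size $O(kd^3)=O(N^{1+2\xi})$. Taking $r$ large and $\xi$ small gives the bounds of Definition 4.1. ∎

*Proof of Theorem 3.8.* The simplified query is testable by Proposition 6.1 or 7.2. Hence $Q$ is testable by Lemma 4.4, and Proposition 4.3 applies. ∎

**Comment 7.3.** The last construction uses only monotonicity, and the proof of Lemma 4.2 applies to undirected edges with $\alpha=2$. The same argument thus shows, under rETH, that no polynomial-time algorithm counts the triangle-free spanning subgraphs of the random graph $G(n,\frac12)$ with error probability $O(n^{-\varepsilon})$.

## 8. Concluding Remarks

We have shown that, under rETH, the hierarchical condition separates easy from hard queries even when neither the probabilities nor the instance can be chosen by an adversary. This holds on every noisy source for acyclic and for linear self-join-free CQs. It holds for all self-join-free CQs when the algorithm must handle arbitrary domain sizes for the variables.

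With one common domain, our classification is not complete. Some cyclic queries of higher arity meet neither condition of Theorem 3.8. An example is the query with one atom for each triple among four variables. We conjecture that Theorem 3.3 holds for all self-join-free CQs.

Two further questions concern the strength of the lower bound. Our reduction needs every answer to be correct, so it remains to be seen whether hardness holds for a constant error rate in the same generality. We also leave open whether rETH can be replaced, for all the queries treated here, by the assumption that #P has no randomized polynomial-time algorithms.
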